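# Short Proofs for Decentralized Games with Coupled Decision-Dependent Distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

When deployed decisions alter the data on which they are evaluated, a noncooperative game has two natural solutions: the performative stable equilibrium (PSE) and the Nash equilibrium (NE). For games with coupled constraints, Yan and Cao (2024) state two principal theorems, a bound on the distance between these equilibria and a convergence guarantee for a decentralized primal-dual algorithm. We give a short treatment of both. The distance bound, with an improved constant, follows from one difference quotient and needs no duality. Like the original proof, ours concerns variational equilibria, a restriction that cannot be dropped. The convergence theorem is false as printed. We show that it holds exactly for the games in which zero is a Lagrange multiplier, and we prove it for those games with a single potential function. When one coefficient of the algorithm is held constant, the same proof gives both claimed bounds for an arbitrary multiplier and lowers the constraint violation from $\mathcal O(T^{3/4})$ to $\mathcal O(T^{1/2})$.

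## 1 Introduction

A learning system can change the population that supplies its data. Performative prediction (PP) models this feedback by letting the data distribution depend on the deployed decision (Perdomo et al., 2020). Yan and Cao (2024), abbreviated YC below, study it for selfish players who share inequality constraints and communicate over a network. They address two questions. *How far is the outcome of retraining from a Nash equilibrium? Can the players reach that outcome using only local information?* Their answers are Theorems 3.5 and 4.2 of YC. Either could be called the main theorem, so this paper treats both.

- **Distance between the equilibria.** We prove both inequalities of YC's Theorem 3.5, for all the equilibria their argument covers, under a weaker sensitivity condition. Their proof compares the saddle points of two Lagrangians and differentiates the distribution map. Ours moves from the NE toward the PSE and adds two inequalities.

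- **Convergence of the algorithm.** We replace the five supporting lemmas behind YC's Theorem 4.2 by three one-step estimates, which sum to one scalar recursion. The argument needs no unrolled consensus recursions, no squared consensus errors, and no optimization over a dual comparator. It also removes their problem-dependent cap on the stepsize.

- **Necessary corrections.** Neither theorem can be proved in its literal generality. The distance bound fails for equilibria without a common multiplier (Example 5.1). The convergence theorem fails for every game that requires a nonzero multiplier (Theorem 4.3). We prove it for the printed algorithm in all remaining games, and for a minimally changed algorithm in general.

**Related Work:** We know of no proofs of these two statements other than YC's. The closest distance bounds are those of Perdomo et al. (2020) for one learner and Wood and Dall'Anese (2022) for saddle-point problems. Narang et al. (2023) analyze performative games without coupled constraints through variational inequalities. YC's algorithm is adapted from Lu et al. (2020). Related primal-dual methods for games without performativity are analyzed by Meng et al. (2023) and Li et al. (2026). The individual techniques below are known, and Appendix A attributes them.

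## 2 Problem Formulation

Player $i\in[n]$ chooses $\theta_i\in\Omega_i\subseteq\mathbb R^d$ in order to solve

$$
\min_{\theta_i\in\Omega_i}\ \mathrm{PR}_i(\theta):=\mathbb E_{\xi_i\sim\mathcal D_i(\theta)}J_i(\xi_i;\theta_i,\theta_{-i})
\quad\text{subject to}\quad g(\theta):=\sum_{j=1}^n g_j(\theta_j)\preceq 0, \tag{1}
$$

where each $g_j$ takes values in $\mathbb R^m$. Put $\Omega:=\prod_i\Omega_i$ and $X:=\{\theta\in\Omega:g(\theta)\preceq0\}$, and suppose $X\ne\emptyset$. Norms are Euclidean for vectors and spectral for matrices. We write $\nabla_i$ for the gradient in $\theta_i$. Expected costs and gradients are taken to be finite. The following hypotheses are those used by YC.

**Assumption 2.1.** For some $\mu>0$ and all $\xi$ and $\theta,\theta'\in\Omega$,
$$\sum_i\langle\nabla_iJ_i(\xi_i;\theta)-\nabla_iJ_i(\xi_i;\theta'),\theta_i-\theta_i'\rangle\ge\mu\|\theta-\theta'\|^2.$$

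**Assumption 2.2.** There are $\varepsilon_i\ge0$ and weights $p_{ij}\geq0$ with $\sum_jp_{ij}=1$ such that the Wasserstein-1 distance obeys
$$\mathcal W_1(\mathcal D_i(\theta),\mathcal D_i(\theta'))\le\varepsilon_i\Big(\sum_jp_{ij}\|\theta_j-\theta_j'\|^2\Big)^{1/2}.$$

**Assumption 2.3.** Each $\Omega_i$ is compact and convex.

**Assumption 2.4.** Each $J_i$ is convex in $\theta_i$. With respect to the metric $\|\xi_i-\xi_i'\|+\|\theta-\theta'\|$, the gradient $\nabla_iJ_i$ is $L_i$-Lipschitz and $J_i$ is $G_i$-Lipschitz.

**Assumption 2.5.** The components of $g_i$ are convex, and $\|g_i\|\le B$ and $\|\nabla g_i\|\le G_g$ on $\Omega_i$.

We need only one property of $\mathcal W_1$. If $h$ is a scalar or vector function with Lipschitz constant $L$, then

$$\|\mathbb E_{\mathcal D}h-\mathbb E_{\mathcal D'}h\|\le L\,\mathcal W_1(\mathcal D,\mathcal D'), \tag{2}$$

since the left side is at most $L\,\mathbb E\|\xi-\xi'\|$ under every coupling.

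## 3 Equilibria of the Performative Game

Freezing the data and the opponents at $\theta$ leaves player $i$ with the convex cost

$$f_i^\theta(z_i):=\mathbb E_{\xi_i\sim\mathcal D_i(\theta)}J_i(\xi_i;z_i,\theta_{-i}).$$

Let $F(\theta):=\mathrm{col}\big(\nabla f_i^\theta(\theta_i)\big)_{i\in[n]}$. The Lipschitz continuity of $\nabla_iJ_i$ justifies differentiating under this expectation.

**Definition 3.1 (Variational NE).** A point $\theta^{\rm ne}\in X$ is a variational NE if it minimizes $z\mapsto\sum_i\mathrm{PR}_i(z_i,\theta^{\rm ne}_{-i})$ over $X$.

**Definition 3.2 (Variational PSE).** A point $\theta^{\rm pse}\in X$ is a variational PSE if it minimizes $z\mapsto\sum_if_i^{\theta^{\rm pse}}(z_i)$ over $X$. By convexity, this is equivalent to

$$\langle F(\theta^{\rm pse}),z-\theta^{\rm pse}\rangle\ge0\qquad\forall z\in X. \tag{3}$$

YC define equilibria player by player, but their proofs take each equilibrium to be a Lagrangian saddle point with one multiplier shared by all players. Every such point is variational. Indeed, let $c_i$ be player $i$'s cost in either definition. Suppose that $\lambda\succeq0$, that $\langle\lambda,g(\theta)\rangle=0$, and that each $\theta_i$ minimizes $c_i+\langle\lambda,g_i\rangle$ over $\Omega_i$. Then, for $z\in X$,

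$$\sum_ic_i(z_i)\ge\sum_ic_i(z_i)+\langle\lambda,g(z)\rangle\ge\sum_ic_i(\theta_i).$$

When $X=\Omega$, the variational and player-by-player definitions agree.

### 3.1 Existence and Uniqueness of the PSE

Define

$$\kappa:=\Big(\max_j\sum_iL_i^2\varepsilon_i^2p_{ij}\Big)^{1/2},\qquad \hat\mu:=\mu-\kappa .$$

YC use $\tilde\mu:=\mu-\sum_iL_i\varepsilon_i\max_j\sqrt{p_{ij}}$. Since a Euclidean norm is at most the corresponding $\ell_1$ norm, $\hat\mu\ge\tilde\mu$. Every result below therefore also holds with $\tilde\mu$ in place of $\hat\mu$.

**Lemma 3.3.** *Under Assumptions 2.1–2.5, $F$ is continuous and*

$$\langle F(\theta)-F(\theta'),\theta-\theta'\rangle\ge\hat\mu\|\theta-\theta'\|^2\qquad\forall\theta,\theta'\in\Omega. \tag{4}$$

*If $\hat\mu>0$, there is exactly one variational PSE.*

Appendix B contains the proof.

### 3.2 Distance Between the Two Equilibria

**Theorem 3.4.** *Let Assumptions 2.1–2.5 hold with $\hat\mu>0$. Put*
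$$b:=\Big(\sum_iG_i^2\varepsilon_i^2p_{ii}\Big)^{1/2},\qquad \alpha:=\sum_iG_i\big(1+\varepsilon_i\max_j\sqrt{p_{ij}}\big).$$
*Then the variational PSE and every variational NE satisfy*

$$\|\theta^{\rm pse}-\theta^{\rm ne}\|\le\frac b{\hat\mu},\qquad\sum_i|\mathrm{PR}_i(\theta^{\rm pse})-\mathrm{PR}_i(\theta^{\rm ne})|\le\frac{\alpha b}{\hat\mu}.$$

Appendix C contains the proof. It requires neither multipliers nor differentiability of $\mathrm{PR}_i$. Replacing $\hat\mu$ by $\tilde\mu$ gives the two inequalities of YC's Theorem 3.5. For identical players with $p_{ij}=1/n$, we have $\hat\mu=\mu-L\varepsilon$, whereas $\tilde\mu=\mu-\sqrt n\,L\varepsilon$.

## 4 Computing the PSE

From now on, $\hat\mu>0$ and $\theta^*$ denotes the variational PSE. We call $\lambda^*\succeq0$ a *multiplier* if

$$\langle F(\theta^*),\theta-\theta^*\rangle+\langle\lambda^*,g(\theta)\rangle\ge0\qquad\forall\theta\in\Omega. \tag{5}$$

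The Karush–Kuhn–Tucker conditions on which YC rely imply (5), by convexity of $g$ and complementary slackness. Zero is a multiplier exactly when $\theta^*$ remains a PSE after the coupled constraints are deleted.

### 4.1 The Algorithm

Let $A=(a_{ij})$ be the symmetric, doubly stochastic weight matrix of a connected graph in which each player is its own neighbor, so that $a_{ii}>0$. Let $1\ge\gamma_1\ge\gamma_2\ge\dots>0$, as in YC's proof.

**Algorithm 1.** Player $i$ starts from $\theta_i^1\in\Omega_i$, $\lambda_i^1=0$, and estimates $\hat\theta_{ih}^1\in\Omega_h$ for $h\neq i$. In round $t$, it draws a fresh sample $\xi_i^t\sim\mathcal D_i(\theta^t)$ and computes

$$
\begin{aligned}
\hat\theta_{ih}^{t+1}&=\textstyle\sum_{k\ne h}a_{ik}\hat\theta_{kh}^t+a_{ih}\theta_h^t\qquad(h\ne i),\\
v_i^t&=\nabla_iJ_i(\xi_i^t;\theta_i^t,\hat\theta_i^t)+\rho_t\nabla g_i(\theta_i^t)^\top\lambda_i^t,\\
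\theta_i^{t+1}&=P_{\Omega_i}[\theta_i^t-\gamma_tv_i^t],\\
\lambda_i^{t+1}&=\textstyle\big[(1-\gamma_t^2)\sum_ja_{ij}\lambda_j^t+\gamma_tg_i(\theta_i^t)\big]_+ .
\end{aligned}
$$

The algorithm printed in YC is the case $\rho_t=\gamma_t$. YC start all estimates at zero. If some $\Omega_h$ omits zero, the gradient hypotheses must be read on $\prod_h\mathrm{conv}(\Omega_h\cup\{0\})$, and our proof then applies unchanged.

### 4.2 Regret and Constraint Violation

The two performance measures are

$$\mathcal R_i(T):=\sum_{t=1}^T\big(f_i^{\theta^*}(\theta_i^t)-f_i^{\theta^*}(\theta_i^*)\big),\qquad
\mathcal R_g(T):=\Big\|\Big[\sum_{t=1}^Tg(\theta^t)\Big]_+\Big\|.$$

Both are random. As in YC's analysis, the estimates are in expectation.

**Assumption 4.1.** The moments $\mathbb E_{\xi_i\sim\mathcal D_i(\theta)}\|\nabla_iJ_i(\xi_i;\delta)\|^2$ are bounded over $\theta,\delta\in\Omega$.

This follows from YC's variance assumption because $\Omega$ is compact.

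**Theorem 4.2.** *Let Assumptions 2.1–2.5 and 4.1 hold with $\hat\mu>0$, and let $\lambda^*$ be a multiplier. Suppose that either*

*(a) $\rho_t=\gamma_t$ and $\lambda^*=0$; or*

*(b) $\rho_t=\rho\in(0,1]$ is constant and $8\rho G_g^2\le1$.*

*With $S_T:=1/\gamma_T+\sum_{t\le T}\gamma_t$, Algorithm 1 satisfies*

$$\mathbb E|\mathcal R_i(T)|=\mathcal O\Big(\sqrt{TS_T/\hat\mu}\Big)\quad\forall i\in[n],\qquad
\mathbb E\,\mathcal R_g(T)=\mathcal O\big(S_T/\sqrt{\rho_T}\big).$$

*The implied constants depend only on the game, the network, $\lambda^*$, and, in case (b), $\rho$.*

Appendix D contains the proof. The regret bound is the one claimed by YC, with $\hat\mu$ in place of $\tilde\mu$. The violation bound implies theirs in both cases. Indeed, $\gamma_TS_T\le1+\sum_{t\le T}\gamma_t^2$, so

$$S_T\le\frac{S_T}{\sqrt{\gamma_T}}\le\frac1{\gamma_T}\sqrt{S_T\Big(1+\sum_{t\le T}\gamma_t^2\Big)}, \tag{6}$$

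and the last expression is YC's bound. For $\gamma_t\propto t^{-1/2}$, the regret is $\mathcal O(T^{3/4})$. The violation is then $\mathcal O(T^{3/4})$ in case (a) and $\mathcal O(T^{1/2})$ in case (b).

The next result shows that case (a) includes every game for which the printed theorem is true.

**Theorem 4.3.** *Let Assumptions 2.1–2.5 and 4.1 hold with $\hat\mu>0$, and suppose that zero is not a multiplier. Take $\rho_t=\gamma_t=at^{-3/5}$ with any $a\in(0,1]$. Then $\mathbb E\,\mathcal R_g(T)/T$ converges to a positive number.*

Appendix E contains the proof. For small $a$, these stepsizes are admissible in YC's theorem, which would give a violation of $\mathcal O(T^{9/10})$.

The error in YC's proof is one of scaling. The vector $\lambda^{\rm pse}$ defined by their fixed-point equation equals $\lambda^*/\gamma$. They apply that equation with $\gamma=\gamma_t$ but treat $\lambda^{\rm pse}$ as independent of $t$. The last term of their (A22) is therefore of order $\gamma_t$ rather than $\gamma_t^2$.

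## 5 Examples

Both examples have two players, $\Omega_i=[-1,1]$, and deterministic costs, so $\varepsilon_i=0$. Both satisfy all the assumptions above and have strictly feasible points.

**Example 5.1 (The distance bound needs variational equilibria).** Let $J_i=\frac12(\theta_i-1)^2$ and $g_i(\theta_i)=\theta_i$. At each point $(s,-s)$ with $|s|\le1$, both players use their best feasible response. All these points are thus both PSE and NE in the player-by-player sense. Since $b=0$, the distance bound would force them to coincide. Only $(0,0)$ is variational.

**Example 5.2 (Both printed convergence bounds can fail).** Let

$$J_1=\tfrac12(\theta_1-3)^2,\quad J_2=\tfrac12(\theta_2-\theta_1)^2,\quad g_1=\theta_1,\quad g_2=0,\quad a_{ij}=\tfrac12 .$$

Here $\mu=\frac12$ and $B=1$. The only equilibrium, in either sense, is $(0,0)$, and its multiplier is $3$.

Run the printed algorithm from $\theta^1=(1,1)$, with zero initial estimates and $\gamma_1\le\frac12$. The first estimate of Appendix D.1 gives $\gamma_t\lambda_1^t\le1$. Hence $v_1^t\le-1$ whenever $\theta_1^t=1$, and player 1 never moves. It follows that $\hat\theta_{21}^t=1-2^{1-t}$, which is at least $\frac12$ for $t\ge2$. The update $\theta_2^{t+1}=(1-\gamma_t)\theta_2^t+\gamma_t\hat\theta_{21}^t$ then keeps $\theta_2^t\ge\frac12$. Therefore

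$$\mathcal R_g(T)=T,\qquad\mathcal R_2(T)\ge T/8 .$$

**Conclusions:** Both results rest on the strong monotonicity (4). The distance bound needs only one further difference quotient, and the convergence bounds need only one potential function. The printed algorithm gives the dual variable too little weight to enforce a constraint with a nonzero multiplier, and holding that weight constant repairs it.

## A Related Work

The summed costs in Definitions 3.1 and 3.2 come from Nikaidô and Isoda (1955) and Rosen (1965). Adding two variational inequalities is the classical way to compare solutions of strongly monotone problems. In performative settings it is used by Narang et al. (2023), by Wood and Dall'Anese (2022), and by YC in their analysis of retraining. The estimate behind Lemma 3.3 is a weighted form of the gradient deviation lemma of Narang et al. Perdomo et al. (2020) bound the cost of freezing the distribution in order to compare stable and optimal points. We apply their comparison over a vanishing step, which lets monotonicity replace strong convexity.

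In the convergence proof, the boundedness of $\gamma_t\lambda^t$ and the recursion for the estimates appear in Lu et al. (2020) and YC. An inequality of the form (10) appears in Meng et al. (2023, Lemma 1). Using dual regularization to absorb the squared primal step is due to Mahdavi et al. (2012). Bounding the violation by the dual iterate, and that iterate by means of a multiplier, is the virtual-queue argument used by Yu and Neely (2016). See also Xu (2018) for a stochastic analysis that does not assume bounded dual iterates. Our contribution is to combine these steps in one potential that stays bounded for every nonincreasing stepsize sequence in $(0,1]$, and to determine when the printed theorem holds.

## B Monotonicity and the PSE

Let $F_\theta(\delta):=\mathrm{col}\big(\mathbb E_{\xi_i\sim\mathcal D_i(\theta)}\nabla_iJ_i(\xi_i;\delta)\big)_i$, so that $F(\theta)=F_\theta(\theta)$. By Assumptions 2.1 and 2.4, each map $F_\theta$ is $\mu$-strongly monotone and Lipschitz, uniformly in $\theta$. By (2),

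$$\|F_\theta(\delta)-F_{\theta'}(\delta)\|^2\le\sum_{i,j}L_i^2\varepsilon_i^2p_{ij}\|\theta_j-\theta_j'\|^2\le\kappa^2\|\theta-\theta'\|^2 .$$

The decomposition
$$F(\theta)-F(\theta')=[F_\theta(\theta)-F_\theta(\theta')]+[F_\theta(\theta')-F_{\theta'}(\theta')]$$
now gives continuity and (4).

For existence and uniqueness we use a standard fact (Facchinei and Pang, 2003, Theorem 2.3.3(b)). If $F$ is continuous and strongly monotone on a nonempty closed convex set $Z\subseteq\mathbb R^N$, then exactly one $x\in Z$ satisfies $\langle F(x),z-x\rangle\ge0$ for all $z\in Z$. Taking $Z=X$ proves Lemma 3.3. ∎

## C Distance Between the Two Equilibria

Write $x=\theta^{\rm pse}$, $y=\theta^{\rm ne}$ and $r=x-y$. For $0<s\le1$, the point $y+sr$ lies in $X$. Apply Definition 3.1 at this point, and then use (2) to replace each distribution $\mathcal D_i(y_i+sr_i,y_{-i})$ by $\mathcal D_i(y)$:

$$
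0\le\sum_i\big[\mathrm{PR}_i(y_i+sr_i,y_{-i})-\mathrm{PR}_i(y)\big]
\le\sum_i\big[f_i^y(y_i+sr_i)-f_i^y(y_i)\big]+s\sum_iG_i\varepsilon_i\sqrt{p_{ii}}\,\|r_i\| .
$$

The last sum is at most $b\|r\|$ by Cauchy–Schwarz. Dividing by $s$ and letting $s\downarrow0$ gives $-\langle F(y),r\rangle\le b\|r\|$. By (3), $\langle F(x),r\rangle\le0$. Adding these inequalities and using (4),

$$\hat\mu\|r\|^2\le\langle F(x)-F(y),r\rangle\le b\|r\| .$$

This is the first bound. For the second, change the decision and then the distribution, using Assumption 2.4 and (2):

$$|\mathrm{PR}_i(x)-\mathrm{PR}_i(y)|\le G_i\|r\|+G_i\varepsilon_i\max_j\sqrt{p_{ij}}\,\|r\| .$$

Summing over $i$ proves Theorem 3.4. ∎

## D Convergence of the Algorithm

Fix $T$, and set $\gamma_{T+1}=\gamma_T$ and $\rho_{T+1}=\rho_T$, which does not affect the first $T$ rounds. All implied constants are independent of $t$, $T$ and the stepsizes.

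Let $\ell=0$ in case (a) and $\ell=\lambda^*/\rho$ in case (b). In both cases, $\rho_t\ell=\lambda^*$ for every $t$. Symbols without a player index denote stacked vectors, on which $A$ acts blockwise. Put

$$\bar\lambda^t:=\tfrac1n\textstyle\sum_i\lambda_i^t,\qquad u_i^t:=\lambda_i^t-\ell,\qquad e_{ih}^t:=\hat\theta_{ih}^t-\theta_h^t .$$

We track three errors and one cross term:

$$
\begin{aligned}
D_t&:=\mathbb E\|\theta^t-\theta^*\|^2, & U_t&:=\mathbb E\|u^t\|^2,\\
\Delta_t&:=\mathbb E\big(\|e^t\|+\|\lambda^t-\mathbf 1\otimes\bar\lambda^t\|\big), & c_t&:=\mathbb E\langle\bar\lambda^t-\ell,g(\theta^t)\rangle .
\end{aligned}
$$

### D.1 Three One-Step Estimates

**Disagreement.** Since $\|\lambda_i^{t+1}\|\le(1-\gamma_t^2)\max_j\|\lambda_j^t\|+\gamma_tB$, induction gives $\gamma_t\|\lambda_i^t\|\le B$. With $q^t:=\mathrm{col}(g_i(\theta_i^t))_i$, the dual update therefore reads

$$\lambda^{t+1}=[A\lambda^t+\gamma_tw^t]_+,\qquad w^t:=q^t-\gamma_tA\lambda^t=\mathcal O(1). \tag{7}$$

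By Jensen's inequality, $\|Az\|\le\|z\|$ for $z\in\mathbb R^n$. Equality forces $z$ to be constant on every neighborhood, and hence constant. Thus $\|Az\|\le\beta\|z\|$, for some $\beta<1$, on each of the subspaces $\mathbf 1^\perp$ and $\{z:z_h=0\}$, $h\in[n]$.

Because $A\lambda^t\succeq0$, (7) gives $\|\lambda^{t+1}-A\lambda^t\|=\mathcal O(\gamma_t)$. The estimates satisfy
$$e_{ih}^{t+1}=\sum_{k\ne h}a_{ik}e_{kh}^t-(\theta_h^{t+1}-\theta_h^t),$$
and $\|\theta^{t+1}-\theta^t\|\le\gamma_t\|v^t\|$. Consequently,

$$\Delta_{t+1}\le\beta\Delta_t+\mathcal O(\gamma_t)\big(1+\mathbb E\|v^t\|\big). \tag{8}$$

**Primal step.** Given the past, the stacked cost gradient in $v^t$ has mean $F(\theta^t)+\mathcal O(\|e^t\|)$, by Assumption 2.4. By (4) and (5),

$$\langle F(\theta^t),\theta^t-\theta^*\rangle\ge\hat\mu\|\theta^t-\theta^*\|^2-\rho_t\langle\ell,g(\theta^t)\rangle .$$

By convexity of $g_i$, together with $\lambda_i^t\succeq0$, $\|g_i\|\le B$ and $g(\theta^*)\preceq0$,

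$$
\begin{aligned}
\sum_i\langle\nabla g_i(\theta_i^t)^\top\lambda_i^t,\theta_i^t-\theta_i^*\rangle
&\ge\sum_i\langle\lambda_i^t,g_i(\theta_i^t)-g_i(\theta_i^*)\rangle\\
&\ge\langle\bar\lambda^t,g(\theta^t)\rangle-\mathcal O(\|\lambda^t-\mathbf 1\otimes\bar\lambda^t\|).
\end{aligned}
$$

Expanding $\|\theta^{t+1}-\theta^*\|^2\le\|\theta^t-\theta^*-\gamma_tv^t\|^2$, and using that $\Omega$ is bounded and $\rho_t\le1$, yields

$$D_{t+1}\le(1-2\hat\mu\gamma_t)D_t-2\gamma_t\rho_tc_t+\gamma_t^2\,\mathbb E\|v^t\|^2+\mathcal O(\gamma_t\Delta_t). \tag{9}$$

**Dual step.** Since $\ell\succeq0$, (7) gives

$$\|u^{t+1}\|^2\le\|Au^t+\gamma_tw^t\|^2=\|Au^t\|^2+2\gamma_t\langle Au^t,q^t\rangle-2\gamma_t^2\langle Au^t,A\lambda^t\rangle+\mathcal O(\gamma_t^2).$$

Here
$$\langle Au^t,q^t\rangle=\langle\bar\lambda^t-\ell,g(\theta^t)\rangle+\mathcal O(\|\lambda^t-\mathbf 1\otimes\bar\lambda^t\|).$$
Also $2\langle Au^t,A\lambda^t\rangle\ge\|Au^t\|^2-n\|\ell\|^2$, because $A\lambda^t-Au^t=\mathbf 1\otimes\ell$. Using $\|Au^t\|\le\|u^t\|$, we obtain

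$$U_{t+1}\le(1-\gamma_t^2)U_t+2\gamma_tc_t+\mathcal O(\gamma_t^2+\gamma_t\Delta_t). \tag{10}$$

### D.2 The Potential

Choose a constant $K$ such that $K(1-\beta)$ exceeds the sum of the implied constants in (9) and (10), and define

$$\Phi_t:=D_t+\rho_tU_t+K\gamma_t\Delta_t .$$

Add (9), $\rho_t$ times (10), and $K\gamma_t$ times (8). The terms in $c_t$ cancel, and the choice of $K$ absorbs the errors $\mathcal O(\gamma_t\Delta_t)$. The remaining term $\mathcal O(\gamma_t^2)\,\mathbb E\|v^t\|$ is at most $\gamma_t^2\,\mathbb E\|v^t\|^2+\mathcal O(\gamma_t^2)$ by Young's inequality. Since $\rho_t$ and $\gamma_t$ are nonincreasing,

$$\Phi_{t+1}+2\hat\mu\gamma_tD_t\le\Phi_t+\gamma_t^2\big(2\,\mathbb E\|v^t\|^2-\rho_tU_t+\mathcal O(1)\big).$$

In case (a), $\mathbb E\|v^t\|^2=\mathcal O(1)$ by Assumption 4.1 and $\gamma_t\|\lambda_i^t\|\le B$. In case (b), writing $\rho\lambda_i^t=\lambda^*+\rho u_i^t$ gives $\mathbb E\|v^t\|^2\le2\rho^2G_g^2U_t+\mathcal O(1)$. In both cases,
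$$2\,\mathbb E\|v^t\|^2\le\tfrac12\rho_tU_t+\mathcal O(1).$$

Moreover, $\rho_tU_t\geq\Phi_t-\mathcal O(1)$, because $\theta^t$, $e^t$ and $\gamma_t\lambda^t$ are bounded. Hence, for a constant $M\ge\Phi_1$,

$$\Phi_{t+1}+2\hat\mu\gamma_tD_t\le\Big(1-\frac{\gamma_t^2}2\Big)\Phi_t+\frac{\gamma_t^2}2M . \tag{11}$$

By induction, $\Phi_t\le M$ for all $t\le T+1$.

### D.3 The Two Bounds

**Regret.** Divide (11) by $\gamma_t$ and sum by parts. Since $0\le\Phi_t\le M$ and $1/\gamma_t$ is nondecreasing,

$$2\hat\mu\sum_{t\le T}D_t\le\sum_{t\le T}\frac{\Phi_t-\Phi_{t+1}}{\gamma_t}+\frac M2\sum_{t\le T}\gamma_t\le MS_T .$$

The function $f_i^{\theta^*}$ is Lipschitz, so by Cauchy–Schwarz,
$$\mathbb E|\mathcal R_i(T)|=\mathcal O\Big(\sqrt{T\textstyle\sum_{t\le T}D_t}\Big)=\mathcal O\Big(\sqrt{TS_T/\hat\mu}\Big).$$

**Violation.** Averaging the dual update over the players and using $[z]_+\succeq z$ gives
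$$\bar\lambda^{t+1}\succeq(1-\gamma_t^2)\bar\lambda^t+\frac{\gamma_t}{n}g(\theta^t).$$
Divide by $\gamma_t$ and sum by parts, now using $\bar\lambda^t\succeq0$:

$$\frac1n\sum_{t\le T}g(\theta^t)\preceq\sum_{t\le T}\Big(\frac{\bar\lambda^{t+1}-\bar\lambda^t}{\gamma_t}+\gamma_t\bar\lambda^t\Big)\preceq\frac{\bar\lambda^{T+1}}{\gamma_T}+\sum_{t\le T}\gamma_t\bar\lambda^t .$$

The right side is nonnegative, so its norm bounds $\mathcal R_g(T)/n$. For $t\le T+1$, we have $\rho_TU_t\le\Phi_t\le M$, and hence $\mathbb E\|\bar\lambda^t\|=\mathcal O(\rho_T^{-1/2})$. Therefore $\mathbb E\,\mathcal R_g(T)=\mathcal O(S_T/\sqrt{\rho_T})$, which proves Theorem 4.2. ∎

## E Failure of the Printed Algorithm

By the fact quoted in Appendix B, some $\theta^\circ\in\Omega$ satisfies $\langle F(\theta^\circ),\theta-\theta^\circ\rangle\ge0$ for all $\theta\in\Omega$. If $\theta^\circ$ belonged to $X$, it would equal $\theta^*$ by uniqueness, and zero would be a multiplier. Hence $[g(\theta^\circ)]_+\ne0$. We show that the iterates approach this infeasible point on average.

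The dual update gives $\|\lambda_i^t\|\le B\sum_{s<t}\gamma_s$, so $\rho_t\|\lambda_i^t\|=\mathcal O(t^{-1/5})$ and $\mathbb E\|v^t\|^2=\mathcal O(1)$. The derivation of (8) did not use a multiplier, and summing it gives $\sum_{t\le T}\Delta_t=\mathcal O(T^{2/5})$.

Given the past, $v^t$ has mean $F(\theta^t)+\mathcal O(\|e^t\|+t^{-1/5})$. By (4) and the choice of $\theta^\circ$,
$$\langle F(\theta^t),\theta^t-\theta^\circ\rangle\ge\hat\mu\|\theta^t-\theta^\circ\|^2.$$
Expanding the primal step around $\theta^\circ$ therefore shows that $D_t^\circ:=\mathbb E\|\theta^t-\theta^\circ\|^2$ obeys

$$D_{t+1}^\circ\le(1-2\hat\mu\gamma_t)D_t^\circ+\mathcal O(\gamma_t)\big(\gamma_t+\Delta_t+t^{-1/5}\big).$$

Since $D_t^\circ$ is bounded, dividing by $\gamma_t$ and summing by parts gives
$$\sum_{t\le T}D_t^\circ=\mathcal O(T^{3/5}+T^{2/5}+T^{4/5})=\mathcal O(T^{4/5}).$$
As $g$ is Lipschitz, Cauchy–Schwarz yields

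$$\mathbb E\Big\|\frac1T\sum_{t\le T}g(\theta^t)-g(\theta^\circ)\Big\|=\mathcal O(T^{-1/10}).$$

Thus $\mathbb E\,\mathcal R_g(T)/T\to\|[g(\theta^\circ)]_+\|>0$, which proves Theorem 4.3. ∎
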